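# An Iteration–Information Tradeoff for Algorithms Using a Sequence for a Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Mizuno's algorithm for a positive semi-definite linear complementarity problem in $n$ variables follows a sequence of targets that is fixed without looking at the problem. We ask how many bits of information about the problem a shorter sequence must carry. We assume that the complementarity products stay within a constant factor of the targets, and that the second-order term of each step is at most a constant times the target. For Newton steps, the first assumption implies the second. We prove that halving the gap in $m$ iterations with $B$ bits requires $m(m+B)=\Omega(n)$ in the worst case, from any interior initial point and already for linear programs. From a well-centered point and for $m\ge 140$, $O((n/m)\log n)$ bits suffice, with one Newton step per target. For a reduction by a factor $\varepsilon$, both bounds are multiplied by $\ell^2$, where $\ell=\log(1/\varepsilon)$, provided that $m\ge\max\{200\ell,\ell^2\}$ and the mean of each target is within a constant factor of its least component.

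## 1. Introduction

This paper determines, up to a logarithmic factor, how much a sequence of targets has to know about a linear complementarity problem in order to halve the gap from a well-centered point in fewer than order $\sqrt n$ iterations. Given a positive semi-definite $n\times n$ matrix $M$, not necessarily symmetric, and $b\in R^n$, the problem is:

**LCP** Find $(x,y)\ge 0$ with $y=Mx+b$ and $x^ty=0$.

A point $(x,y)>0$ with $y=Mx+b$ is *interior feasible*, and $x^ty$ is its *gap*. Linear programming (LP) gives problems with skew-symmetric $M$.

The algorithm of Mizuno [13, 14] first computes positive vectors $v^0,\dots,v^m$. Its $k$-th iteration then moves the products $x_iy_i$ toward $v_i^{k+1}$. Consecutive targets satisfy

$$\|V_k^{-0.5}(v^{k+1}-v^k)\|\le\alpha\sqrt{v^k_{min}}\tag{1}$$

with $\alpha=0.2$, where $V_k=\mathrm{diag}(v^k)$ and $v^k_{min}$ is the least component. Halving the gap therefore takes at least order $\sqrt n$ iterations. Jansen, Roos, Terlaky, and Vial [7] developed a general theory of such target-following methods.

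The sequence in [13] depends on the initial point, but not on $M$ or $b$. The last section of that paper proposes to let each target depend on a parameter found by line search. Later methods use much more information. Lee and Sidford [10] adapt all the weights to the constraint matrix, while Mądry [12] and Liu and Sidford [11] raise the weights of congested arcs in flow problems. This leads to our question: *how many iterations can be saved with a given amount of information in the sequence?*

For targets followed within a constant factor, as defined in Section 2, we show that halving the gap in $m$ iterations with $B$ bits requires

$$m(m+B)=\Omega(n),$$

however the bits are computed. From a well-centered point, the tradeoff is attained up to a factor $\log n$ in $B$. Thus $O(\sqrt n)$ bits save at most a constant factor. Saving a large factor $F$ requires $\Omega(F^2)$ bits per iteration, and $O(F^2\log n)$ are enough. We also treat real parameters, as in a line search, and higher accuracy under the restrictions stated in the abstract.

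Several lower bounds on iterations are known. Todd and Ye [17] proved $\Omega(n^{1/3})$ for long-step methods using the affine scaling and centering directions, with weaker restrictions on the products than ours. Deza, Nematollahi, and Terlaky [5] constructed central paths with $\sqrt n$ turns, up to logarithmic factors. Nesterov and Todd [15] showed that the primal-dual central path is nearly optimal for short steps. Allamigeon et al. [1, 2] obtained bounds exponential in $n$ when $\log(1/\varepsilon)$ is exponentially large. To our knowledge, no earlier bound relates the iterations to the information in the weights. The case $B=0$ of our result already gives $\Omega(\sqrt n)$, without logarithmic loss, for every prescribed sequence.

The proofs borrow three ideas. Raising the weights of components that would move too far comes from [11, 12]. Repeating a redundant constraint comes from [5]. Regarding $B$ bits as a choice among $2^B$ fixed strategies is standard in computation with advice [6]. We count iterations and bits, and claim no improvement in running time. For running time, see the recent LP algorithm [16], which, like Lemma 3 below, uses a nonlinear fixed-point equation.

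Section 2 gives the model, the algorithm, and the upper bound, Theorem 1. Section 3 contains its proof. Section 4 establishes the lower bound.

## 2. The algorithm

We write $e=(1,\dots,1)^t$, and $X_k,Y_k,U_k,V_k,W$ for the diagonal matrices of $x^k,y^k,u^k,v^k,w$. Fix $n\ge2$, a point $(x^0,y^0)>0$, a tolerance $K\ge1$, and $0<\varepsilon\le1/2$. Put $\ell=\log(1/\varepsilon)$, with the natural logarithm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $K$. A *problem* is an LCP with real data for which $(x^0,y^0)$ is feasible.

For interior feasible points $(x^k,y^k)$, $k=0,\dots,m$, let

$$\gamma_k=(x^k)^ty^k,\qquad \Delta x^k=x^{k+1}-x^k,\qquad \Delta y^k=y^{k+1}-y^k.$$

The points *follow* the sequence $\{v^k\}$ if

$$K^{-1}v^k\le X_ky^k\le Kv^k\qquad(0\le k\le m),\tag{2}$$

$$|\Delta x_i^k\Delta y_i^k|\le Kv_i^{k+1}\qquad(0\le k<m,\ 1\le i\le n).\tag{3}$$

The directions are otherwise arbitrary. The Newton step

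$$\Delta y^k=M\Delta x^k,\qquad Y_k\Delta x^k+X_k\Delta y^k=v^{k+1}-X_ky^k\tag{4}$$

has $\Delta x_i^k\Delta y_i^k=x_i^{k+1}y_i^{k+1}-v_i^{k+1}$, so that (2) implies (3). The same implication holds, with a larger $K$, for any step in which no variable decreases by more than a constant factor. This includes the approximate Newton steps of [13].

A *list* is a set of sequences $\{v^k:k=0,\dots,m\}$, chosen before the problem is known. It is *complete* if, for every problem, some member is followed by points with $\gamma_m\le\varepsilon\gamma_0$. A method whose targets are determined by $B$ bits of information about the problem uses a list with at most $2^B$ members. A sequence is *balanced* if

$$e^tv^k\le Knv^k_{min}\quad\text{for all }k,\tag{5}$$

and a list is balanced if all its members are.

To construct small complete lists, we let $\alpha$ in (1) be large and correct a few components of each target. Take a base sequence with $u^0=X_0y^0$ and

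$$\|U_k^{-0.5}(u^{k+1}-u^k)\|\le\alpha\sqrt{u^k_{min}},\tag{6}$$

$$0.99u^k\le u^{k+1}\le1.01u^k.\tag{7}$$

**Step 1:** Set $k=0$, $g^0=0$, and $v^0=u^0$.

**Step 2:** Choose a correction $d^k\ge0$ as in Lemma 3 below.

**Step 3:** Set $g^{k+1}=0.98g^k+d^k$ and $v^{k+1}=u^{k+1}+g^{k+1}$.

**Step 4:** Obtain $(x^{k+1},y^{k+1})$ by the Newton step (4).

**Step 5:** Replace $k$ by $k+1$, and return to Step 2 if $k<m$.

**Theorem 1.** *Let $\alpha>0$, and let the base sequence satisfy (6) and (7). For every problem, the corrections can be chosen with the following properties.*

*(i) Each $d^k$ has at most $134\alpha^2$ nonzero components. They are integer multiples of $\eta_k=u^k_{min}/(100\sqrt n)$, and $e^td^k\le10\alpha^2u^k_{min}$.*

*(ii) Each $(x^k,y^k)$ is interior feasible, and*

$$0.75v^k\le X_ky^k\le1.05v^k,\tag{8}$$

$$e^tg^k\le1000\alpha^2u^k_{min}.\tag{9}$$

For small $\alpha$ there are no corrections, as in [13]. For large $\alpha$, the corrections are the only information that the sequence carries.

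**Corollary 2.** *Let $K\ge2$ and $m\ge200\ell$. Suppose that the initial point is well centered, in the sense that $\gamma_0\le(K/2)\,n\min_ix_i^0y_i^0$. Then there is a complete balanced list, followed by Newton steps, with at most $2^B$ members, where*

$$B=O\!\left(\frac{n\ell^2}{m}\log n\right).$$

Proof: Put $\theta=2\ell/m\le0.01$ and $u^k=(1-\theta)^ku^0$. Then (6) and (7) hold with $\alpha^2=\theta^2\gamma_0/u^0_{min}\le\theta^2Kn/2$. By (9),

$$e^tg^k\le1000\theta^2e^tu^k\le0.1e^tu^k.$$

This gives (5), and (8) gives $\gamma_m\le1.05\cdot1.1\,\varepsilon^2\gamma_0\le\varepsilon\gamma_0$.

The corrections have at most $134\alpha^2m=O(n\ell^2/m)$ nonzero components in total. Each is specified by an index and an integer not exceeding $1000\alpha^2\sqrt n$. Reserving $\lfloor134\alpha^2\rfloor$ such records for each iteration gives the bound. ∎

Theorem 1 itself needs no centering. From an arbitrary point, the base sequence can first raise a common lower bound on its components by a factor $1+\theta$ per step, up to $\gamma_0/n$, and then decrease as above. This gives $\alpha\le\theta\sqrt{2n}$ and takes $O(1+\theta^{-1}\log(\gamma_0/(nu^0_{min})))$ additional steps.

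## 3. Proof of Theorem 1

We use induction on $k$, adding to (8) and (9) the inequality

$$\|V_k^{-0.5}(X_ky^k-v^k)\|\le0.8\alpha\sqrt{u^k_{min}}.\tag{10}$$

All three hold for $k=0$. Assume that they hold at an interior feasible point $(x^k,y^k)$, and define

$$w_i=\sqrt{x_i^ky_i^k},\qquad \hat v=u^{k+1}+0.98g^k,\qquad r=W^{-1}(\hat v-X_ky^k),$$

$$p_i=w_i\Delta x_i^k/x_i^k,\qquad q_i=w_i\Delta y_i^k/y_i^k.$$

By (8), $w_{min}^2\ge0.75u^k_{min}$. The system (4) becomes

$$p+q=r+W^{-1}d^k,\qquad q=\tilde Mp,\tag{11}$$

where $\tilde M=W^{-1}X_kMX_kW^{-1}$ is positive semi-definite. Thus $p$ and $q$ are linear functions of $\xi=p+q$, and $p^tq\ge0$. Writing $p-q=Q\xi$, we see that $\|p\|$, $\|q\|$, and $\|Q\xi\|$ are all at most $\|\xi\|$.

We first choose the correction.

**Lemma 3.** *There is a $d^k\ge0$, whose components are integer multiples of $\eta_k$, such that*

$$\min\{p_i,q_i\}\ge-0.25w_i\ \text{ for all }i,\qquad \min\{p_i,q_i\}\le-0.2w_i\ \text{ if }d_i^k>0.$$

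Proof: Consider the continuous map

$$T(\xi)=\max\{r,\ |Q\xi|-0.45w\},$$

where the operations act componentwise. Let $a$ be the positive part of $|Q\xi|-0.45w$. Then $\|T(\xi)\|^2\le\|r\|^2+\|a\|^2$. If $a\ne0$, summing squares over its support gives $\|Q\xi\|\ge\|a\|+0.45w_{min}$. Hence, for sufficiently large $A$ and all $\|\xi\|\le A$,

$$\|T(\xi)\|^2\le\|r\|^2+(A-0.45w_{min})^2\le A^2.$$

By Brouwer's theorem, $T$ has a fixed point $\xi$. For the correction $W(\xi-r)\ge0$, we have

$$\min\{p_i,q_i\}=\tfrac12(\xi_i-|(Q\xi)_i|)\ge-0.225w_i,$$

with equality whenever $\xi_i>r_i$.

Round each component of this correction down to a multiple of $\eta_k$. By (11), $p$ and $q$ change in norm by at most $\sqrt n\,\eta_k/w_{min}\le w_{min}/75$. Both assertions follow. ∎

Next we bound the residual.

**Lemma 4.** *We have $-0.1w\le r\le0.4w$ and $\|r\|^2\le8\alpha^2u^k_{min}$.*

Proof: By (7), $0.98v^k\le\hat v\le1.01v^k$. Together with (8), this gives the first assertion. For the second, write

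$$\hat v-X_ky^k=(v^k-X_ky^k)+(u^{k+1}-u^k)-0.02g^k.$$

We have $v^k\ge u^k$, and $\|V_k^{-0.5}g^k\|^2\le e^tg^k$ because $0\le g^k\le v^k$. Therefore (8), (10), (6), and (9) give

$$\|r\|^2\le\tfrac43(0.8+1+0.64)^2\alpha^2u^k_{min}\le8\alpha^2u^k_{min}.\qquad∎$$

We now complete the induction. By Lemma 3 the new point is interior feasible, and its products are

$$x_i^{k+1}y_i^{k+1}=v_i^{k+1}+p_iq_i,\qquad v_i^{k+1}=w_i(w_i+p_i+q_i).$$

Suppose that $d_i^k>0$, and say $q_i\le-0.2w_i$. By (11) and Lemma 4, $p_i\ge0.1w_i+d_i^k/w_i$. Thus

$$-p_iq_i\ge0.02w_i^2+0.2d_i^k\qquad\text{if }d_i^k>0.\tag{12}$$

If $p_iq_i>0$, it follows that $d_i^k=0$ and $v_i^{k+1}\ge0.9w_i^2$, so

$$p_iq_i\le r_i^2/4\le0.04w_i^2\le0.05v_i^{k+1}.$$

If $p_iq_i<0$, say $q_i<0<p_i$, then Lemma 3 gives

$$-p_iq_i\le0.25w_ip_i\le0.25v_i^{k+1}.$$

These two estimates prove (8) for $k+1$.

As in Kojima, Mizuno, and Yoshise [9], the inequality $p^tq\ge0$ bounds the negative products by the positive ones:

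$$\sum_{p_iq_i<0}|p_iq_i|\le\sum_{p_iq_i>0}p_iq_i\le\|r\|^2/4\le2\alpha^2u^k_{min}.\tag{13}$$

From (12) and (13), $e^td^k\le10\alpha^2u^k_{min}$, and $d^k$ has at most $2\alpha^2/(0.02\cdot0.75)\le134\alpha^2$ nonzero components. This is (i). Finally, since $u^{k+1}_{min}\ge0.99u^k_{min}$,

$$e^tg^{k+1}\le(980+10)\alpha^2u^k_{min}\le1000\alpha^2u^{k+1}_{min},$$

$$\sum_i\frac{(p_iq_i)^2}{v_i^{k+1}}\le(0.25+0.05)\cdot2\alpha^2u^k_{min}\le0.64\alpha^2u^{k+1}_{min}.$$

Hence (9) and (10) hold for $k+1$, and Theorem 1 is proved.

## 4. The lower bound

The lower bound uses only the order of the components of the targets. The *rank* of an index $i$ in $v$ is the number of indices $i'$ with $v_{i'}\ge v_i$. At most $R$ indices have rank at most $R$. The *pattern* of a sequence is the table of the ranks of all indices in all its targets.

**Theorem 5.** *Let the initial point be arbitrary, and let a complete list have at most $2^B$ different patterns.*

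*(i) We have $m(m+B)=\Omega(n)$.*

*(ii) If the list is balanced, then $m+B=\Omega(\min\{n,\ n\ell^2/m\})$.*

*Both statements hold even if the list is complete only for linear programs.*

We hide the constraints of a piecewise linear function among many copies of one constraint. A long step across a breakpoint is possible only if one of the constraints defining it has an unusually large target. A short sequence must therefore locate many hidden constraints.

Let $N$ be an even integer with

$$16m\le N\le n/24.\tag{14}$$

For positive parameters $\tau_0,h,c_0,\dots,c_N$, put $\tau_j=\tau_0\exp(-jh)$ and consider the LP

$$\begin{array}{ll}\text{minimize}&c_0t+\sum_{j=1}^Nc_jz_j\\ \text{subject to}&z_j\ge0,\quad z_j':=z_j-t+\tau_j\ge0\quad(j=1,\dots,N),\\ &t\ge0\quad(\text{repeated }n-2N\text{ times}).\end{array}$$

Denote the multipliers by $\lambda_j,\lambda_j'$, and $\zeta_i$, and put $\zeta=\sum_i\zeta_i$. The dual equations are

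$$\lambda_j+\lambda_j'=c_j,\qquad\zeta=c_0+\sum_j\lambda_j'.\tag{15}$$

With $x=(t,z,\lambda',\zeta_2,\dots,\zeta_{n-2N})$ and $y=(\zeta_1,\lambda,z',t,\dots,t)$, the optimality conditions form an LCP with a skew-symmetric matrix. It has interior feasible points.

Let $P$ consist of $\lceil n/2\rceil$ indices with the smallest products $x_i^0y_i^0$. Each of these products is at most $2\gamma_0/n$. A *placement* assigns distinct indices in $P$ to the $2N$ pairs $(z_j,\lambda_j)$ and $(z_j',\lambda_j')$. We call the two indices belonging to $j$ the *indices of breakpoint $j$*. The pairs $(t,\zeta_i)$ receive the remaining indices, which form a set $D$.

We use the following known fact [8]: a positive semi-definite LCP with an interior feasible point has, for every $v>0$, an interior feasible point with $Xy=v$. Apply it with $v=X_0y^0$. A positive diagonal scaling $(x,y)\mapsto(Sx,S^{-1}y)$ takes the resulting point to $(x^0,y^0)$. It preserves skew-symmetry, the gap, (2), and (3). Each placement thus gives a problem, and we may work in the unscaled variables.

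Suppose that points of this problem follow $\{v^k\}$. By (2),

$$\sum_{i\in D}v_i^k\le Kt^k\zeta^k.\tag{16}$$

Breakpoint $j$ is *crossed* if $t^0>\tau_j\ge t^m$. In that case, let $k(j)$ be the least $k$ with $t^{k+1}\le\tau_j$. Note that $k(j)$ is nondecreasing in $j$.

**Lemma 6.** *Suppose that at least $3N/4$ breakpoints are crossed. Then at least $N/2$ crossed breakpoints $j$ have an index $i$ such that, for some $k'\in\{k(j),k(j)+1\}$,*

$$v_i^{k'}\ge\frac{\rho\,c_j\,t^{k'}}{6K},\qquad\text{where }\rho=\frac12\min\left\{1,\frac{Nh}{32m}\right\}.\tag{17}$$

Proof: Put $\delta=Nh/(32m)$. Discard every $j$ with $|\log(t^k/\tau_j)|<\delta$ for some $k$. The number discarded is at most

$$(m+1)(2\delta/h+1)\le N/8+2m\le N/4.$$

Take a remaining crossed breakpoint $j$, and put $k=k(j)$. Since $\rho\le1-\exp(-\delta)\le\exp(\delta)-1$,

$$z_j^k>t^k-\tau_j\ge\rho t^k,\qquad(z_j')^{k+1}>\tau_j-t^{k+1}\ge\rho t^{k+1}.$$

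If $(\lambda_j')^{k+1}\ge c_j/2$, then (2) gives (17) for the index of $(z_j',\lambda_j')$ and $k'=k+1$. Otherwise $\lambda_j^{k+1}\ge c_j/2$. For the index $i$ of $(z_j,\lambda_j)$, conditions (2) and (3) give

$$\frac{\rho c_jt^k}{2}\le z_j^k\lambda_j^{k+1}\le z_j^k\lambda_j^k+z_j^{k+1}\lambda_j^{k+1}-\Delta z_j^k\Delta\lambda_j^k\le Kv_i^k+2Kv_i^{k+1}.$$

As $t^k>t^{k+1}$, we again obtain (17). ∎

We say that a sequence *finds a placement with rank $R$* if there are a set $J$ of $N/2$ breakpoints and a nondecreasing map $k:J\to\{0,\dots,m-1\}$ such that each $j\in J$ has an index of rank at most $R$ in $v^{k(j)}$ or $v^{k(j)+1}$. This depends on the sequence only through its pattern. The next two lemmas choose the parameters for the two parts of Theorem 5.

**Lemma 7.** *The parameters can be chosen so that every sequence followed by points with $\gamma_m\le\gamma_0/2$ finds the placement with rank $R=10^4K^2mN$.*

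Proof: Take $\tau_0=3\gamma_0/4$, $Nh=\log(3/2)$, $c_0=1$, and $c_j=1/(9N)$ for $j\ge1$. Then $\tau_N=\gamma_0/2$, and (15) gives $1<\zeta<10/9$.

The initial products at the breakpoints sum to at most $4N\gamma_0/n\le\gamma_0/6$. Thus $t^0\zeta^0\ge5\gamma_0/6$, which gives $t^0>\tau_0$. Also $t^m<t^m\zeta^m\le\gamma_m\le\tau_N$. So every breakpoint is crossed.

Here $\rho\ge1/(160m)$. By (16), an index satisfying (17) has rank at most

$$2N+\frac{6K^2\zeta^{k'}}{\rho c_j}\le2N+9600K^2mN\le R.\qquad∎$$

**Lemma 8.** *Suppose that $16\log(4K^3)\le\ell\le N$. The parameters can be chosen so that every balanced sequence followed by points with $\gamma_m\le\varepsilon\gamma_0$ finds the placement with rank $R=O(mN/\ell^2)$.*

Proof: Take

$$\tau_0=\sqrt{\gamma_0},\qquad h=\frac{\ell}{2N}\le\frac12,\qquad c_0=\tau_N,\qquad c_j=\tau_{j-1}-\tau_j\quad(j\ge1).$$

Then $\tau_N^2=\varepsilon\gamma_0$, $c_j\ge h\tau_j$ for $j\ge1$, and $\zeta<\tau_0$. Put $\kappa=2K^3$.

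We first compare $t$ and $\zeta$ at any one iterate, omitting $k$. Since $|D|\ge n/2$, conditions (5), (16), and (2) give

$$e^tv\le2K^2t\zeta,\qquad\gamma\le\kappa t\zeta.\tag{18}$$

By (15), the gap is

$$\gamma=\Big(c_0t+\sum_jc_jz_j\Big)+\sum_j\tau_j\lambda_j'.$$

The first term is at least $c_0t+\sum_jc_j\max\{0,t-\tau_j\}$. This function of $t$ vanishes at $0$ and has slope at least $\min\{t,\tau_0\}$. Hence

$$\gamma\ge\tfrac12t\min\{t,\tau_0\},\qquad\min\{t,\tau_0\}\le2\kappa\zeta.\tag{19}$$

For the second term, suppose that $\zeta\ge4\tau_N$. The sum $c_0+\sum_{\tau_j<\zeta/4}c_j$ telescopes to the least of $\tau_0,\dots,\tau_N$ that is at least $\zeta/4$. This is at most $\zeta/2$, since $\exp(h)<2$. By (15), $\sum_{\tau_j\ge\zeta/4}\lambda_j'\ge\zeta/2$, and so $\gamma\ge\zeta^2/8$. With (18), we obtain in all cases

$$\zeta\le\max\{4\tau_N,\ 8\kappa t\}.\tag{20}$$

From (18) and $\zeta^0<\tau_0$, we get $t^0\ge\tau_0/\kappa$. From (19) and $\gamma_m\le\tau_N^2\le\tau_0^2/2$, we get $t^m\le\sqrt2\,\tau_N$. The number of uncrossed breakpoints is therefore at most $\log(2\kappa)/h+1\le N/4$, and Lemma 6 applies.

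Let $j$ be crossed and $k=k(j)$. By (20), $\zeta^{k+1}\le8\kappa\tau_j$. Summing (3) over $D$ and using (16), we have

$$|\Delta t^k\Delta\zeta^k|\le K^2t^{k+1}\zeta^{k+1}\le8\kappa K^2\tau_j^2.$$

If $t^k>2\tau_j$, this gives $|\Delta\zeta^k|\le8\kappa K^2\tau_j$. If $t^k\le2\tau_j$, then (20) gives $\zeta^k\le16\kappa\tau_j$. In either case,

$$\max\{\zeta^k,\zeta^{k+1}\}\le16\kappa K^2\tau_j.\tag{21}$$

By (19) and (21), every $\tau_j$ with $k(j)=k$ lies within a constant factor of $\min\{t^k,\tau_0\}$. So each step accounts for $O(1/h)$ crossed breakpoints. It follows that $Nh=O(m)$ and $\rho=\Omega(\ell/m)$. By (18) and (21), an index satisfying (17) has rank at most

$$\frac{e^tv^{k'}}{v_i^{k'}}\le\frac{12K^3\zeta^{k'}}{\rho c_j}=O\!\left(\frac1{\rho h}\right)=O\!\left(\frac{mN}{\ell^2}\right).\qquad∎$$

It remains to count the placements that a list can find.

**Lemma 9.** *Suppose that $m+B\le N/2$, and that every placement is found with rank $R$ by a member of a list with at most $2^B$ patterns. Then $R\ge n/256$.*

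Proof: There are at most $2^N$ sets $J$, and at most $2^{N/2+m}$ nondecreasing maps on each. So there are at most $2^{2N}$ triples consisting of a pattern, a set, and a map.

Fix a triple, and draw a placement uniformly at random, one index at a time. By (14), at least $n/4$ indices of $P$ are free at every draw. For each $j\in J$, at most $2R$ indices have rank at most $R$ in one of the two specified targets. Conditional on the earlier breakpoints, $j$ receives such an index with probability at most $16R/n$. Every placement is found by some triple, so

$$1\le2^{2N}(16R/n)^{N/2}.\qquad∎$$

**Proof of Theorem 5:** For (i), take $N=16\lceil m+B\rceil$. If $N>n/24$, the assertion is immediate. Otherwise Lemmas 7 and 9 give $10^4K^2mN\ge n/256$.

For (ii), first suppose that $\ell\le\sqrt n$. If $\ell<16\log(4K^3)$, the assertion follows from (i). Otherwise take $N=16\lceil m+B+\ell\rceil$. Part (i) gives $m+B=\Omega(\sqrt n)$, so $N=O(m+B)$. Either $N>n/24$, or Lemmas 8 and 9 give $mN/\ell^2=\Omega(n)$. Both cases imply (ii).

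If $\ell>\sqrt n$, the list is also complete for $\ell=\sqrt n$. The case just proved then yields $m+B=\Omega(n)$. ∎

Combining the two bounds gives the tradeoff.

**Corollary 10.** *Fix $K\ge2$. There is a constant $c>0$ such that, for a well-centered initial point, the least possible binary logarithm of the size of a complete list lies between*

$$\Omega(n\ell^2/m)\quad\text{and}\quad O\big((n\ell^2/m)\log n\big)$$

*in each of the following cases:*

*(i) arbitrary lists, with $\varepsilon=1/2$ and $140\le m\le c\sqrt n$;*

*(ii) balanced lists, with $\max\{200\ell,\ell^2\}\le m\le c\sqrt n\,\ell$.*

Proof: The upper bound is Corollary 2. In both cases Theorem 5 gives $m+B=\Omega(n\ell^2/m)$, and the term $m$ is absorbed when $c$ is small. ∎

Because Theorem 5 counts patterns, it also applies to real parameters.

**Corollary 11.** *Let $1\le s\le n$, and prescribe a collection of $n^{O(1)}$ vectors. Suppose that $v^0=X_0y^0$ and that each $v^{k+1}$ is a linear combination of $v^k$ and at most $s$ vectors of the collection. The choice of vectors and the real coefficients may depend on the problem in any way. Then halving the gap by points satisfying (2) and (3) takes $\Omega(\sqrt{n/(s\log n)})$ iterations for some linear program.*

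*If $K\ge2$, the initial point is well centered, and the collection contains $v^0$ and the unit vectors, then $O(\sqrt{n/s})$ Newton steps suffice for every problem.*

Proof: For the lower bound, we may assume $m\le n$. There are $n^{O(sm)}$ ways to select the vectors. For each selection, the pattern is determined by the signs of at most $mn^2$ differences $v_i^k-v_{i'}^k$. These are polynomials of degree at most $m$ in $(s+1)m$ coefficients.

By Warren's theorem [18], in the form allowing zero signs [3], any $E$ real polynomials of degree at most $d$ in $f$ variables take at most $(O(dE))^f$ sign vectors. Hence $B=O(sm\log n)$, and Theorem 5(i) applies.

For the upper bound, the sequence of Corollary 2 satisfies

$$v^{k+1}=0.98v^k+(u^{k+1}-0.98u^k)+d^k,$$

where the middle term is a multiple of $v^0$. A choice $m=O(\sqrt{n/s})$ makes $134\alpha^2<s$. ∎

## 5. Conclusions

We have measured what a target-following method gains from information about the problem. Under (2) and (3), halving the gap from a well-centered point in $m$ iterations, for $140\le m\le c\sqrt n$, takes about $n/m$ bits in the worst case. In particular, a line search over a fixed number of linear parameters, as in Corollary 11, can improve the worst-case count $\sqrt n$ by at most a factor $O(\sqrt{\log n})$. The hard linear programs have only difference constraints, so the same obstruction holds for minimum cost flow problems, which are their duals (see [4]).

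Three questions remain. The bounds on the number of bits differ by a factor $\log n$. The dependence on $\varepsilon$ is settled only for balanced sequences with $m\ge\ell^2$, which excludes accuracies with $\ell\gg\sqrt n$. Finally, the correction in Lemma 3 requires solving an auxiliary problem, and we have not determined the least cost of finding it.
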